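# Exact Guarantees for Probabilistic Multiparty Session Types with Directed Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic multiparty typing context *guarantees* deadlock-freedom or liveness with a certain probability, namely the infimum over all the sessions it types. Junge, Lee, Paulus, Yoshida and Parker bound this number from below by model checking a Markov decision process. Their bound can be 0 when the guarantee is 1. We compute the guarantee itself.

We consider safe contexts in which each input names one sender, payloads are numbers, every loop that sends to a participant also receives from it, and queues, if present, stay bounded. When the communication graph is a forest, the guarantees are rational, computable, and attained by well-typed sessions that can be synthesised. This holds for any number of participants and for both synchronous and asynchronous communication. Asynchronously, forests are the only such graphs: on every graph with a cycle, even the triangle, it is undecidable whether the guarantee is positive. Synchronously, it is undecidable on every graph with a cycle of length at least nine. Without the condition on loops, the synchronous guarantee cannot be approximated even for three participants on a path.

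## 1 Introduction

**Probabilistic session types.** Junge et al. [1] extend bottom-up multiparty session types with two kinds of internal choice. A probabilistic choice records a coin flip, and a nondeterministic sum stands for a decision that the type leaves to the program. A typing context $\Delta$ induces a finite Markov decision process (MDP). Its least probability of deadlock-freedom, or of liveness, is a lower bound for every session typed by $\Delta$.

**What a context guarantees.** The best bound that can be inferred from the types alone is
$$\mathsf G_\varphi(\Delta)=\inf\{\,\mathbb P^{\min}_\varphi(M)\mid\ \vdash M:\Delta\,\},\qquad\varphi\in\{\mathsf{df},\mathsf{live}\}.$$
It is observed in [1] that one session may do better than the MDP bound. In fact *all* the sessions of a context may do better. The MDP scheduler resolves a sum knowing the global state, while a process knows only what it has been told.

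To find $\mathsf G_\varphi(\Delta)$ we must therefore optimise over infinitely many distributed programs, which may use their payloads to exchange arbitrary information. This paper solves that problem on acyclic networks and shows that cycles make it undecidable. It also treats asynchronous sessions, which [1] leaves for future work.

### Overview

**Example 1.1 (Guessing service).** A guesser $\mathtt g$ and a dealer $\mathtt d$ each send a bit to a referee $\mathtt r$:
$$\mathtt g:\mu\mathbf t.\textstyle\sum\{\mathtt r!0.W,\ \mathtt r!1.W\},\qquad \mathtt d:\mu\mathbf t.\oplus\{\tfrac12:\mathtt r!0.W,\ \tfrac12:\mathtt r!1.W\},$$
where $W=\&\{\mathtt r?\mathsf{again}.\mathbf t,\ \mathtt r?\mathsf{over}.\mathtt{end}\}$. The referee reads both bits. If they agree, it answers $\mathsf{again}$ to both. Otherwise it answers $\mathsf{over}$, releases a waiting user, and ends.

A fair MDP scheduler can resolve the dealer's flip first and copy it into the guess. The user then starves, so the MDP bound for liveness is 0. A well-typed guesser, however, is right with probability $\frac12$ in each round. Hence $\mathsf G_{\mathsf{live}}=1$.

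**Step (1): Sessions as team games.** We turn a context into a game in which the participants play together against chance, and each message carries everything its sender knows. Well-typed sessions give strategies, and finite-state strategies give well-typed sessions.

**Step (2): Solving the game on a forest.** We remove leaves one at a time. An internal computation of unbounded length can be replaced by one choice among the vertices of a polytope. After that replacement, a leaf is never far ahead of what its neighbour has heard, and the neighbour can simulate it with finitely many states. One MDP remains at the end.

**Step (3): Cycles.** On a triangle, two participants can converse for any length of time without learning the latest move of the third. The resulting identifications between views form a hyperbolic tiling, in which we embed the domino problem.

**Contributions and Outline.** **§2** defines *admissible* contexts by the conditions listed in the abstract. **§3** proves that the game describes the well-typed sessions (Theorem 3.3). **§4** proves the main result: for admissible contexts over forests, the outcome laws of well-typed sessions span a computable rational polytope, which yields the exact guarantees (Theorem 4.6). **§5** proves the undecidability results, including the classification of graphs in the asynchronous case (Corollary 5.5). **§6** discusses related work. Inputs in which several senders race, which [1] allows, are outside the scope of our algorithm.

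## 2 Probabilistic Multiparty Sessions and Their Types

**Processes and types** are those of [1]:
$$P::=\mathbf 0\mid \mathtt q!\ell\langle e\rangle.P\mid\textstyle\sum_i\mathtt q_i?\ell_i(x_i).P_i\mid\mathsf{if}\ e\ \mathsf{then}\ P\ \mathsf{else}\ P\mid\mathsf{flip}(p)\{P,P\}\mid\mu X.P\mid X$$
$$T::=\mathtt{end}\mid\textstyle\sum_{i\in I}\bigoplus_{j\in J_i}p_{ij}:\mathtt q_j!\ell_j\langle B_j\rangle.T_{ij}\mid\&_i\,\mathtt q_i?\ell_i(B_i).T_i\mid\mu\mathbf t.T\mid\mathbf t$$
The sorts $B$ are $\mathtt{bool}$, $\mathtt{nat}$ and $\mathtt{int}$. Recursion is guarded, probabilities are rational, and the prefixes within a distribution or branching are distinct. We regard types as finite automata. A session $M$ assigns a process to each participant, and a context $\Delta$ assigns a type.

**Two semantics.** In the *synchronous* semantics of [1], an output and its matching input happen together. In the *asynchronous* semantics, as in [10], every ordered pair of participants has a FIFO queue. An output appends to a queue and an input removes its head. Statements apply to both semantics unless we say otherwise.

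Types execute in the same way, choosing a summand and a branch before each output. A context is *safe* if, whenever a participant waits for $\mathtt q$ and $\mathtt q$'s next message to it is available, the branching accepts its label and sort. We write $\vdash M:\Delta$ if $\Delta$ is safe in the chosen semantics and every process has its type by the rules of [1].

**Typing.** Prefixes, conditionals and recursion have their usual rules. Nested flips over outputs with distinct prefixes have the corresponding distribution as their type, and a summand is a subtype of its sum. In the other direction we use the following result.

**Lemma 2.1 (Process inversion [1, Appendix C]).** *Let $P$ be closed, with $\vdash P:T$. The internal reductions of $P$ form a finite probability tree.*

1. *If $T$ unfolds to a sum, there is a summand $i$ such that every leaf is an output $\mathtt q_j!\ell_j\langle e\rangle.P'$ with $j\in J_i$, $\vdash e:B_j$ and $\vdash P':T_{ij}$. The leaves for $j$ have total weight $p_{ij}$.*
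2. *If $T$ unfolds to a branching, every leaf is a branching with the same senders. It offers every branch of $T$, with a continuation of the prescribed type.*
3. *If $T$ unfolds to $\mathtt{end}$, every leaf is $\mathbf 0$.*

The senders in (2) are the same because the subtyping and merge rules of [1] both preserve the set of senders.

**Outcomes.** The *outcome* of a fair run records, for each participant, whether it terminates, waits forever, or communicates infinitely often. It also records which queues contain a message that is never read. The run is *live* if nobody waits forever and every message is read. It *deadlocks* if it is finite and not live. We write $\mathbb P^{\min}_{\mathsf{live}}(M)$ and $\mathbb P^{\min}_{\mathsf{df}}(M)$ for the least probabilities, over fair schedulers, of being live and of not deadlocking. Synchronously these are the quantities of [1].

**Definition 2.2 (Admissible contexts).** A safe context is *admissible* if it is:

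- *directed*: each branching has a single sender;
- *numeric*: each payload sort is $\mathtt{nat}$ or $\mathtt{int}$;
- *responsive*: each cycle of a local type that contains an output to $\mathtt q$ also contains an input from $\mathtt q$;
- *queue-bounded*: reachable queues have bounded length (this is vacuous synchronously).

A context is *over* an undirected graph if its participants are the vertices and only adjacent participants communicate.

The branches of a selection may still address different participants. Replies need not be immediate, and the context need not be live or deadlock-free. With payloads of sort $\mathtt{nat}$, Example 1.1 is admissible and over a star.

## 3 Sessions as Team Games

**Definition 3.1 (Game).** A *game* has finitely many players, each with finitely many states and an initial state. A state is one of:

- a *choice* state, with a finite nonempty set of *moves*, each a rational distribution on states;
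- an *output* state, with a receiver, a label and a next state;
- an *input* state, with a sender and a next state for each label;
- a *terminal* state.

Players communicate in the chosen semantics. A player's *history* is its sequence of steps. Its *view* is its history with each input annotated by the view that the sender had just after the matching output. A *strategy* assigns a move to every view that ends in a choice state.

A strategy is *finite-state* if it can be played with a finite memory for each player, where each message carries its sender's memory in place of its view.

Fix a strategy and draw each player's coins in advance. An enabled step then stays enabled until it is taken, and enabled steps commute. So all fair runs give the same histories, as in Kahn networks [16]. The same argument applies to sessions typed by a directed context. Each such session has a single *outcome law*, whatever the fair scheduler.

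**Definition 3.2 (Fates).** The *fate* of a run records the last state of each player with finitely many steps, the set of recurrent states of each other player, and the queues with a message that is never read. We write $\mathrm{Laws}(\mathcal G)$ for the convex hull of the fate distributions of all strategies of $\mathcal G$.

There are finitely many fates, and a convex subset of $\mathbb R^n$ contains the mean of every bounded random vector with values in it. So a strategy that depends on a shared random *seed* also has its law in $\mathrm{Laws}(\mathcal G)$.

The game $\mathcal G_\Delta$ of a safe directed context has the types as its automata. A sum is a choice state with one move per summand, leading to output states. Labels missing from a branching lead to a terminal state, which safety makes unreachable. A fate of $\mathcal G_\Delta$ determines an outcome.

**Theorem 3.3 (Sessions and strategies).** (Proof in Appendix A.) *Let $\Delta$ be safe and directed.*

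1. *If $\vdash M:\Delta$, the outcome law of $M$ is induced by an element of $\mathrm{Laws}(\mathcal G_\Delta)$.*
2. *If $\Delta$ is numeric, then from each finite-state strategy one can construct a session $M$ with $\vdash M:\Delta$ and the same outcome law.*

In Example 1.1 the guesser's view never contains the dealer's current coin. Part (1) therefore gives $\mathsf G_{\mathsf{live}}=1$.

## 4 Computing Guarantees on Forests

A game is *$k$-bounded*, for $k\ge1$, if in every run each queue holds at most $k$ messages and no player sends more than $k$ messages to a neighbour without an input from that neighbour in between. For an admissible $\Delta$, exploring the finite state space gives such a $k$ for $\mathcal G_\Delta$.

**Definition 4.1.** A game $\mathcal G$ is *solved* once we have computed finitely many finite-state strategies whose laws have convex hull $\mathrm{Laws}(\mathcal G)$.

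A bounded game $\mathcal G$ *reduces to* a bounded game $\mathcal G'$ if we can compute $\mathcal G'$ and a rational stochastic matrix $K$, from fates of $\mathcal G'$ to fates of $\mathcal G$, such that:

1. $\mathrm{Laws}(\mathcal G)=\mathrm{Laws}(\mathcal G')K$;
2. a finite-state strategy of $\mathcal G'$ with law $d$ effectively yields one of $\mathcal G$ with law $dK$.

A solution of $\mathcal G'$ then gives a solution of $\mathcal G$, and rational laws stay rational. The base case is a known property of MDPs [5, 7].

**Lemma 4.2 (One player).** (Proof in Appendix B.) *Every one-player game can be solved, with computable rational laws.*

### 4.1 Compressing Internal Computation

A player is *compressed* if it never makes two choice steps in a row. This holds initially, but may fail once a player has absorbed a leaf.

Let $s$ be a choice state of a player $u$. Form the one-player game that starts at $s$, remembers the set of states visited, and halts on leaving the choice states. Solve it by Lemma 4.2, and call the resulting laws the *plans* at $s$.

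Now replace the moves at each such $s$ by its plans, and make each fate of the one-player game a new state. A fate that halts at $s'$ behaves as $s'$. A fate that does not halt is terminal.

**Lemma 4.3 (Compression).** (Proof in Appendix B.) *A bounded game reduces to the game obtained in this way, in which $u$ is compressed.*

The lemma needs proof because other players could previously react to the whole internal history of $u$.

### 4.2 Eliminating a Leaf

Let $u$ be compressed, with a single neighbour $c$. First make both begin with a message from $c$ to $u$. This message carries no information and changes no law. Let the resulting game $\mathcal G$ be $k$-bounded, and put $N=2(k+1)^4$.

The *report* in a view of $c$ is the history of $u$ attached to the last message from $u$ in that view. It is empty if there is no such message.

**Lemma 4.4 (Bounded lag).** (Proof in Appendix B.) *In every run:*

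1. *each report extends the previous one by fewer than $N$ steps;*
2. *at each choice, the history of $u$ extends by fewer than $N$ steps the report in the view attached to its latest input;*
3. *$c$ has always sent $u$ fewer than $N$ messages that are unread in its current report.*

**Prescriptions.** The *digest* of a history consists of its length modulo $N$ and its last $N$ steps, or all its steps if there are fewer. A history is determined by its digest together with any prefix that is fewer than $N$ steps shorter. A *prescription* assigns a move to each digest that ends in a choice state. There are finitely many prescriptions.

We obtain a game $\mathcal G_1$ by three changes.

- Before each output to $u$, player $c$ chooses a prescription and adds it to the label.
- The state of $u$ consists of its digest and the last prescription it has read. At a choice state, its only move is the prescribed one.
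- Each output of $u$ has the resulting state of $u$ added to its label.

In $\mathcal G_1$ the leaf makes no decisions.

**Ledgers.** A *ledger* is a pair $(x,z)$. Here $x$ is the state of $u$ at the end of the current report, and $z$ lists the messages from $c$ that were unread at that point or have been sent since. By Lemma 4.4(3), finitely many ledgers suffice.

The *stretch* of $(x,z)$ is the random path obtained by running $u$ from $x$ on the inputs $z$, until it has made an output, has terminated, or needs a further input. It has bounded length because $u$ is compressed. Let $E(x,z)$ be the event that the stretch reads all of $z$.

The game $\mathcal G_2$ omits $u$ and adds the ledger to the state of $c$. Each operation of $c$ with $u$ becomes a choice state with a single move:

| Operation | Asynchronous | Synchronous |
|---|---|---|
| output $m$ | completes | completes with probability $\Pr[E(x,zm)\mid E(x,z)]$ |
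| input | draws the stretch | draws the stretch conditioned on $E(x,z)$ |

A completed output changes the ledger to $(x,zm)$. An input completes if the stretch ends with an output. In that case $c$ follows the label, and the ledger becomes the new state of $u$ with the unread part of $z$. An operation that does not complete takes $c$ to a terminal state recording its former state and ledger.

The conditioning reflects what a synchronous sender learns. It learns that the receiver was ready, and nothing else about the receiver's coins.

**Lemma 4.5 (Elimination).** (Proof in Appendix B.) *$\mathcal G$ reduces to $\mathcal G_2$.*

### 4.3 The Main Theorem

**Theorem 4.6 (Exact guarantees).** *Let $\Delta$ be admissible and over a forest, in either semantics. The convex hull of the outcome laws of all $M$ with $\vdash M:\Delta$ is a rational polytope. One can compute its vertices and a well-typed session realising each of them. In particular, $\mathsf G_{\mathsf{df}}(\Delta)$ and $\mathsf G_{\mathsf{live}}(\Delta)$ are rational, computable and attained.*

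*Proof.* Add unused edges to make the forest a tree. While there are at least two players, compress a leaf (Lemma 4.3) and eliminate it (Lemma 4.5). Lemma 4.2 solves the remaining game, and hence $\mathcal G_\Delta$.

By Theorem 3.3(2), the resulting strategies give finitely many well-typed sessions. By Theorem 3.3(1), the outcome law of every well-typed session lies in the convex hull of theirs. Both probabilities are linear in the outcome law, so their minima are attained at vertices. ∎

For these contexts we can thus decide whether all implementations are almost-surely live. We can also synthesise a worst implementation and a best one.

**Remark 4.7 (Other sorts).** Suppose $\Delta$ meets all the hypotheses except that it is not numeric. The computed number is still a lower bound, by Theorem 3.3(1). It is the guarantee of the context with every sort replaced by $\mathtt{nat}$, so synchronously it is at least the MDP bound of [1].

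## 5 Undecidability on Cycles

### 5.1 Tokens and Sites

Take three players $\mathtt p,\mathtt q,\mathtt r$ with one token on each edge between them. Initially the tokens of $\mathtt{pq},\mathtt{qr},\mathtt{rp}$ are held by $\mathtt q,\mathtt r,\mathtt p$ respectively. In a *pass*, the holder of a token sends it to the other end of its edge. A word of passes is *legal* if each pass is made by the current holder.

Two passes *commute* if both their players and their edges differ. Words are *equivalent* if they differ by swaps of adjacent commuting passes. The *past* of a pass is the subword consisting of that pass and those that precede it in every equivalent word, taken up to equivalence.

To each $w\in\{L,R\}^*$ we assign a legal word $\mathrm{run}(w)$, after which one player, the *leader*, holds both its tokens. Its edges are called *left* and *right*, and the third edge is *far*.

- $\mathrm{run}(\varepsilon)$ is the pass from $\mathtt r$ to $\mathtt q$. The leader is $\mathtt q$, with left edge $\mathtt{pq}$.
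- $\mathrm{run}(wL)$ extends $\mathrm{run}(w)$ by a *leader pass* along the left edge, whose receiver becomes the leader. If the new leader does not hold the token of the old far edge, an *extra pass* brings it there. The left edge is unchanged, and the old far edge becomes the right edge.
- $\mathrm{run}(wR)$ is symmetric.

For $j\ge1$, extend $\mathrm{run}(w)$ by $j$ passes on its far edge. The past of the last one is the *site* $(w,j)$. A word *contains* a site if one of its passes has that past.

**Lemma 5.1.** (Proof in Appendix C.)

1. *Distinct pairs $(w,j)$ give distinct sites.*
2. *Let $v=wLR^i$. Extend $\mathrm{run}(v)$ by one pass on its right edge and then one on its far edge. The resulting word contains $(w,i+1)$ and $(v,1)$. The same holds for $v=wRL^i$ with the left edge.*

### 5.2 Encoding the Domino Problem

Fix a finite set of Wang tiles with edge colours in $C$. A *colouring* gives each site five values in $C$, called west, east, north, south and link. It is *valid* if:

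- **(V1)** for $w\in R^*$, the first four values at $(w,j)$ form a tile, and $\mathrm{north}(w,j)=\mathrm{south}(w,j+1)$;
- **(V2)** for $w\notin R^*$, $\mathrm{west}(w,j)=\mathrm{east}(w,j)$;
- **(V3)** $\mathrm{link}(wRL^i,1)=\mathrm{east}(w,i+1)$ and $\mathrm{link}(wLR^i,1)=\mathrm{west}(w,i+1)$.

**Lemma 5.2.** (Proof in Appendix C.) *A valid colouring exists if and only if the tiles tile the plane.*

Each constraint has a *test word* containing its sites. For (V1) and (V2) it is $\mathrm{run}(w)$ followed by $j+1$ far passes. For (V3) it is given by Lemma 5.1(2). A *violation* is a test word, with each pass coloured by an element of $C^5$, whose colours break the constraint.

A *monitor* gives a finite state to each player and each token. A coloured pass deterministically updates the states of its player and its token, reading only those two states. Acceptance depends on all six final states.

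**Lemma 5.3.** (Proof in Appendix C.) *One can construct a monitor accepting exactly the coloured words equivalent to a violation.*

### 5.3 The Typing Context

Given a graph with a cycle, place the three players on the cycle. Its other vertices are *relays*, and vertices off the cycle have type $\mathtt{end}$. In the synchronous case we need at least two relays between any two players, so the cycle must have length at least nine. All payloads have sort $\mathtt{nat}$. A token is a message whose label is its monitor state.

**Running.** Each player starts by sending one initial token. After every token it sends, it sends a *coin* message in the same direction. The coin is uniform over three labels: continue on one edge, continue on the other, or stop.

To continue on an edge, the player waits for that token. It then chooses a colour by a nondeterministic sum, updates the monitor, and sends the token back.

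**Keeping coins private.** A relay listens in the direction of the token and forwards it. After forwarding a token received directly from a player, it reads and discards that player's coin. On an edge without relays, the other player discards the coin when it next reads from that edge. A token therefore never reveals the coin that follows it.

**Stopping.** A stopped player closes its two edges, following the global order $\mathtt{qr},\mathtt{pq},\mathtt{pr}$. On each edge it waits for a message other than a coin. If it gets the token, it sends $\mathsf{stop}$ and awaits $\mathsf{fin}$. If it gets $\mathsf{stop}$, it sends $\mathsf{fin}$.

These labels carry all the final monitor states known to their sender. Relays forward them, and end after $\mathsf{fin}$. Then $\mathtt q$ and $\mathtt r$ end. Player $\mathtt p$ now knows all six states, and ends if the monitor accepts.

Otherwise $\mathtt p$ enters a *dead* state, which discards inputs from one neighbour forever. Any unexpected label, such as $\mathsf{stop}$ read by a running player, also leads to a dead state.

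Every branching accepts all labels, so the context is safe. It is directed, numeric and responsive by construction, and no queue holds more than three messages.

**Theorem 5.4.** (Proof in Appendix C.) *Fix a graph with a cycle, of length at least nine in the synchronous case. For admissible $\Delta$ over this graph and either $\varphi\in\{\mathsf{df},\mathsf{live}\}$, it is undecidable whether $\mathsf G_\varphi(\Delta)>0$.*

**Corollary 5.5 (Asynchronous classification).** *In the asynchronous semantics, comparing the guarantees of admissible contexts over a fixed graph with rational thresholds is decidable if and only if the graph is a forest.*

Responsiveness cannot be dropped from Theorem 4.6.

**Proposition 5.6.** (Proof in Appendix C.) *For safe, directed, numeric synchronous contexts over a path with three vertices, no algorithm approximates $\mathsf G_{\mathsf{df}}$ or $\mathsf G_{\mathsf{live}}$ within any fixed error below $\frac12$.*

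## 6 Related Work and Conclusion

**Probabilistic session types.** The calculus, the type system and Lemma 2.1 are due to Junge et al. [1], who prove synchronous lower bounds for all safe contexts. The binary systems of Inverso et al. [15] and Das et al. [6] have tree-shaped topologies, and derive success probabilities and expected costs by typing. To our knowledge, the infimum over all well-typed multiparty implementations has not been computed before.

**Distributed schedulers and stochastic teams.** The excessive power of a global scheduler, seen in Example 1.1, is well known. Giro and D'Argenio [13] show that model checking under distributed schedulers is neither decidable nor approximable. Proposition 5.6 is an instance of that phenomenon. Hermanns et al. [14] solve a value problem for a two-player continuous-time class.

Prescriptions come from the common-information method of Nayyar et al. [20]. In our games the unshared history can be arbitrarily long, since subtrees may run independently. Alternating compression with elimination is what keeps the problem finite.

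**Synthesis with causal memory.** Eliminating leaves is the method of Genest et al. [9] and Muscholl and Walukiewicz [19], recently extended to tree-like architectures by Lehaut et al. [17]. Those results concern non-probabilistic control, where both parties to a rendezvous learn each other's past. We compute probabilities, and information travels only with messages.

In the rendezvous model with termination objectives, Gimbert proves decidability for four processes [11] and undecidability for six [12]. We borrow from [12] the idea of testing a colouring at concurrent events. Bérard et al. [3] study non-probabilistic synthesis for two processes exchanging full information over dynamic links.

The recursion defining $\mathrm{run}(w)$ is modelled on the bivalence argument of Fischer, Lynch and Paterson [8]. Computation in hyperbolic tilings goes back to Robinson [22].

**Conclusion.** For admissible contexts over forests, the probabilities that the types guarantee can be computed exactly, together with implementations that attain them. Asynchronously, no other graph has this property. Three questions remain open here: inputs with racing senders, synchronous graphs whose cycles all have length at most eight, and complexity. Our algorithm is non-elementary, and we prove no matching lower bound.

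## A Appendix for Section 3

**Proof of Theorem 3.3.** (1) Let the seed supply independent random numbers indexed by views. By induction we attach to each view a closed process that has the type of the current state. We start with the processes of $M$.

At a choice state, play the summand given by Lemma 2.1(1). If the step leads to branch $j$, use the seed to draw one of the leaves for $j$, with probability proportional to its weight. After the output, pass to the continuation of that leaf.

At an input state, draw a leaf according to its weight. The view on the incoming message, together with the seed, determines the sender's leaf and hence its payload. By safety the label and sort match a branch of the type. Substituting the payload gives a closed process of the continuation type.

Each value of the seed defines a strategy. Branch $j$ has probability $p_{ij}$, which is the total weight of its leaves, so every leaf is drawn with its own weight. The attached processes thus evolve with the same law as those of $M$.

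(2) Take a process variable $X_{T,m}$ for each type state $T$ and memory value $m$, with the following equations.

- At a sum, use nested flips to produce the distribution selected by the strategy. Each output carries the updated memory as a numeral and continues with the corresponding variable.
- At a branching, decode the sender's memory by finitely many conditionals and continue with the variable for the updated memory.
- At $\mathtt{end}$, use $\mathbf 0$.

Assume $X_{T,m}:T$. A tree of flips has the chosen summand as its type, and hence has type $T$ by subtyping. All arms of a decoding conditional have the same continuation type. The equations are guarded, so they unfold into closed, well-typed recursive processes, which execute the strategy. ∎

## B Appendix for Section 4

**Proof of Lemma 4.2.** We use three standard facts about finite MDPs [2, §10.6]. Maximal reachability probabilities are attained by deterministic memoryless strategies. Almost surely, the recurrent states form an end component. Cycling through the moves of an end component almost surely makes exactly its states recurrent. We treat terminal states as end components.

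Let $f$ be a real function on fates, rescaled into $(0,1]$. For a state $s$ in some end component, let $r(s)$ be the largest value of $f$ on an end component containing $s$. At such states add the option to stop and collect $r(s)$. Maximising the expected reward is a reachability problem. Let $V$ be its value function.

An optimal memoryless strategy stops almost surely, since otherwise it would reach an end component in which stopping is better. Replace stopping by cycling through the chosen end component. This gives a finite-state strategy with $\mathbb E f=V(s_0)$.

Under any strategy, $V(s_n)$ is a supermartingale, and almost surely $f(\text{fate})\le r(s_n)\le V(s_n)$ for large $n$. Hence $\mathbb E f\le V(s_0)$.

The strategies of the form "memoryless, then cycling" make up a finite computable family that does not depend on $f$. Their laws are rational and computable. Every linear function is maximised within this family, so by separation their convex hull is $\mathrm{Laws}(\mathcal G)$. ∎

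**Proof of Lemma 4.3.** The new states record which old states were visited or recur. So a new fate determines an old one, and this map is $K$. Finite runs of the new game expand to runs of the old one with the same communications, so the bound is preserved.

Given a new strategy, let $u$ execute each chosen plan by the finite-state strategy that realises it. Old views then determine new views, so the other players can play as before. This preserves the law and finite memory.

Conversely, fix an old strategy $\tau$. Using a seed, we assign a simulated old view to each new view, and every player other than $u$ applies $\tau$ to its simulated view.

Suppose $u$ reaches a choice state $s$ with simulated view $v$. It receives nothing while it remains in choice states. So $\tau$ and $v$ determine a strategy of the one-player game at $s$, whose law is a convex combination $\sum_\pi\lambda_\pi\pi$ of plans. Choose $\pi$ with probability $\lambda_\pi$. If the resulting fate $o$ halts, draw an internal path from the conditional law under $\tau$ given $o$, and append it to $v$.

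Both draws use fresh components of the seed indexed by the new view of $u$. Anyone who later receives that view therefore recovers the same path. The fate $o$ has the correct law, and so does the path given $o$. Hence the simulated run has the law of $\tau$. ∎

**Proof of Lemma 4.4.** Regard a synchronous communication as an output followed at once by its input. Put $b=k(k+2)$, so that $b+1=(k+1)^2$.

While $u$ makes no output, $c$ reads at most $k$ messages from $u$, and so sends it at most $k(k+1)$. At most $k$ more were already waiting. Thus $u$ reads at most $b$ messages in such a period.

A segment of $u$'s history with at most $b$ outputs therefore has at most $b+(b+1)b=(b+1)^2-1$ communications. As $u$ is compressed, the segment has fewer than $N$ steps. This gives (1).

For (2), let $m$ be the latest input of $u$. When $c$ sent $m$, at most $k$ outputs of $u$ were unread. Since then $u$ has read at most $k$ messages, and so has made at most $k(k+1)$ outputs. That is at most $b$ outputs beyond the report.

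For (3), $u$ has made at most $k$ outputs beyond the current report. It has therefore read at most $(k+1)b$ messages beyond it, and at most $k$ more are waiting. The total is less than $N$. ∎

**Proof of Lemma 4.5.** *From $\mathcal G$ to $\mathcal G_1$.* Fix a strategy $\tau$ of $\mathcal G$. Suppose $c$ is about to send a message that will carry the view $v$. Consider a choice that $u$ makes while this message is its latest input.

By Lemma 4.4(2), the history of $u$ is determined by its digest and the report in $v$. Its inputs are annotated with prefixes of $v$. So its view, and its move under $\tau$, are functions of $v$ and the digest. Let $c$ send the resulting prescription, completed arbitrarily on digests that cannot occur. This reproduces the runs of $\tau$.

Conversely, fix a strategy of $\mathcal G_1$. All prescriptions and digests in a view can be recomputed from the underlying view in $\mathcal G$. This gives a strategy of $\mathcal G$ with the same runs.

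*From $\mathcal G_1$ to $\mathcal G_2$.* By Lemma 4.4(1), the labels that $c$ receives from $u$ determine its report. With the earlier views of $c$, they determine the views attached to those messages, and they determine the ledger. Conversely, the successive ledgers determine those labels. The remaining players thus have the same information in both games, and their strategies correspond.

Fix such a strategy and the coins of the remaining players in $\mathcal G_1$. Their run depends on the coins of $u$ only through the results of $c$'s operations with $u$.

We claim that, given the results so far, the path of $u$ beyond the report is distributed as a run from $x$ on $z$. Synchronously it is also conditioned on $E(x,z)$. The proof is by induction on the operations.

- A completed input reveals the whole stretch, and the Markov property restarts the claim at the new $x$.
- An asynchronous output reveals nothing.
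- A synchronous output of $m$ completes exactly on $E(x,zm)$, which is contained in $E(x,z)$.

While $c$ waits at an input it sends nothing more. So the input completes exactly when the stretch ends with an output. These are the transition probabilities of $\mathcal G_2$, and the remaining players have the same joint law in both games.

Every finite run of $\mathcal G_2$ has positive probability under some strategy. It therefore comes from a run of $\mathcal G$, and the bound is preserved.

*The matrix $K$.* The fates of the remaining players and queues in $\mathcal G$ are read off directly. For $u$ and its queues, the fate of $c$ in $\mathcal G_2$ distinguishes two cases.

Suppose $c$ completes infinitely many operations with $u$. Boundedness then forces infinitely many messages to be read in each direction, so none stays unread. Every step of $u$ appears in at least one reported digest and in only finitely many. The recurrent states of $u$ are thus those that occur in the digests of recurrent ledgers.

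Otherwise the ledger is eventually a constant $(x,z)$, which the fate of $c$ records. Given the entire run of the remaining players, $u$ runs from $x$ on $z$ for as long as the semantics allows. This run is conditioned on $E(x,z)$ in the synchronous case, and on the failure of $c$'s last operation if $c$ is blocked on $u$. It has bounded length, so the law of its last state and unread messages is rational and computable. This defines the remaining rows of $K$.

Finally, a finite-state strategy of $\mathcal G_2$ is played in $\mathcal G$ by keeping ledgers, digests and prescriptions in the players' memories. ∎

## C Appendix for Section 5

**Proof of Lemma 5.1.** After each $L$ or $R$, the token of the new far edge is held by the previous leader. We use this in both parts.

(1) We first show that the site $(w,1)$, and hence each $(w,j)$, includes every leader pass of $\mathrm{run}(w)$. For $w\ne\varepsilon$, let $y$ be the player that made the last leader pass. Then $y$ also makes the first far pass. So the site includes every pass on the two edges of $y$.

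Consider the last leader pass of a player $x\ne y$. If it goes to $y$, it is included. Otherwise it goes to the third player. That player passes the lead to $y$, since $x$ makes no further leader pass. This causes an extra pass from $x$ to $y$, which is included, together with all earlier passes of $x$.

Now suppose $(w,j)$ and $(w',j')$ give the same site. Let $v$ be the longest common prefix of $w$ and $w'$, and let its leader have $n$ passes in $\mathrm{run}(v)$. The site includes an $(n+1)$-th pass of this player exactly when $w\ne v$. In that case the pass determines the next letter of $w$. The same holds for $w'$, so $w=w'$. Counting the passes on the far edge gives $j=j'$.

(2) Let $h$ be the leader at $w$ and $e$ the far edge. After $\mathrm{run}(w)$, and before the final far pass, the word consists of:

- a pass by $h$, possibly followed by an extra pass on $e$;
- $i+1$ further passes on $e$, the first of which is followed by an extra pass by $h$ if $i\ge1$.

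There are no other extra passes, because repeating a letter returns the lead to the previous leader.

Passes by $h$ commute with passes on $e$. So the passes on $e$ have pasts $(w,1),(w,2),\dots$, and $(w,i+1)$ belongs to the last or the last but one. The final far pass commutes with the pass before it, so its past is $(v,1)$. The other case is symmetric. ∎

**Proof of Lemma 5.2.** Let *row $n$* consist of the sites $(w,n-|w|)$ with $|w|<n$, in the left-to-right order of the binary tree. Consecutive words $w,w'$ in this row are exactly those for which some $v$ of length $n$ has both forms $v=wRL^i=w'LR^{i'}$. Here $i+1=n-|w|$ and $i'+1=n-|w'|$.

So the links can be chosen to satisfy (V3) exactly when east matches west between consecutive sites of every row. By (V2), the sites with $w\notin R^*$ merely pass a colour along their row.

A valid colouring therefore gives a tiling of $\{(a,n):0\le a<n\}$, with the tile of $(a,n)$ at site $(R^a,n-a)$. Conversely, any such tiling extends to a valid colouring. This region contains arbitrarily large squares, so by compactness it can be tiled exactly when the plane can. ∎

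**Proof of Lemma 5.3.** We use two effective results on traces. Call a word *connected* if its letters form a connected graph under non-commutation.

- If $\mathcal L$ is regular and $y$ is connected whenever $xy^*z\subseteq\mathcal L$, then the closure of $\mathcal L$ under equivalence is regular [21].
- Every regular language closed under equivalence is accepted by a deterministic asynchronous automaton [23]. With the three players and three tokens as its agents, this is a monitor.

The violations form a regular language. Indeed, $\mathrm{run}(w)$ is produced from $w$ by a finite transducer. An automaton can guess $w$ and the constraint, locate the relevant passes as in the proof of Lemma 5.1(2), and compare their colours.

Suppose all words in $xy^*z$ are violations. They are legal, so each edge used in $y$ is used there by both its endpoints. Any two edges of a triangle share a player, so $y$ is connected. Both results therefore apply. ∎

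**Proof of Theorem 5.4.** Each coin says stop with probability $\frac13$. Runs are thus almost surely finite, and the probability of more than $n$ passes tends to 0 uniformly over strategies. In particular, liveness and deadlock-freedom have the same probability.

If all three players stop, they close the edges in the global order and empty all queues. So a finite run is live exactly when all three stop and its coloured word is equivalent to a violation. Under any strategy, a given legal word of length $n$ is, up to equivalence, the whole run with all three players stopping, with probability $3^{-(n+3)}$.

Next consider the view in which a player colours a pass. It determines the past of that pass. Any coin in the view is followed by a pass of the same player within that past, and that pass determines the coin. Hence the view is determined by the past and the earlier colours in it. By induction, every strategy colours each pass by a function of its past alone, and every such function is realised by a strategy.

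Suppose the tiles tile the plane. By Lemmas 5.2 and 5.1(1), some strategy colours all sites validly, and so never produces a violation. A finite-state strategy can imitate it on all pasts with at most $n$ passes. By Theorem 3.3(2), there are well-typed sessions whose probability of being live is arbitrarily small. So the guarantee is 0.

Suppose they do not. By Lemma 5.2 and compactness, there is a finite set of constraints that no colouring satisfies. Let their test words have length at most $n$. Every strategy is then live with probability at least $3^{-(n+3)}$. By Theorem 3.3(1), the guarantee is positive.

Whether a finite set of Wang tiles tiles the plane is undecidable [4]. ∎

**Proof of Proposition 5.6.** Fix $0<\epsilon<\frac12$. No algorithm distinguishes probabilistic automata that accept some word with probability above $1-\epsilon$ from those that accept no word with probability above $\epsilon$ [18].

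Given an automaton with transition function $\delta$ and initial state $s_0$, take the following context, with payloads of sort $\mathtt{nat}$ and branches of probability 0 omitted:
$$\mathtt p:\mu\mathbf t.\textstyle\sum\{(\mathtt q!a.\mathbf t)_a,\ \mathtt q!\#.\mathtt{end}\},\qquad\mathtt q:Q_{s_0},\qquad\mathtt r:\mu\mathbf t.\&\{(\mathtt q?s.\mathbf t)_s,\ \mathtt q?\#.\mathtt{end}\},$$
$$Q_s=\&\{(\mathtt p?a.\textstyle\bigoplus_{s'}\delta(s,a)(s'):\mathtt r!s'.Q_{s'})_a,\ \ \mathtt p?\#.\mathtt r!\#.F_s\}.$$
Here $F_s=\mathtt r?\#.\mathtt{end}$ if $s$ is accepting, and $F_s=\mathtt{end}$ otherwise.

Player $\mathtt p$ receives nothing, so a strategy amounts to a finite or infinite word. An infinite word gives a live run. A finite word deadlocks with its acceptance probability and otherwise terminates. By Theorem 3.3, both guarantees equal 1 minus the supremum of the acceptance probabilities. An approximation with error below $\frac12-\epsilon$ would distinguish the two cases. ∎
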